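# Regime-Conditional Coverage without Regime Separation: Time Reversal and the Minimax Rate for Forecast Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution that publishes forecast intervals wants their stated level to hold in recessions as well as in expansions. Such regimes are unobserved and their distributions overlap, and the available regime-conditional guarantee loses a constant amount of coverage to that overlap. We show that this loss is avoidable. If the hidden regimes form a persistent, time-reversible Markov chain, the coverage error within regimes can be measured by correlating the errors of a forecasting rule with those of the same rule run backward in time. Calibrating a mixture of $N$ rules on this statistic gives a regime-conditional coverage gap of order $(\log N/n)^{1/4}$ at oracle length. The bound holds for any number of regimes and arbitrary regime distributions, and it is minimax optimal already with two regimes. Without reversibility, no uniformly valid procedure is asymptotically shorter than one that ignores the past. Pointwise guarantees survive: a single online procedure attains the nominal level in every regime whenever regimes persist with probability above one half, and its length is optimal when they are finitely many.

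## 1. Introduction

A forecast interval that covers 90% of outcomes on average may cover almost all of them in calm periods and far fewer in turbulent ones. A more useful promise is

$$
\mathbb P\{Y_t\in C_t\mid R_t=r\}=1-\alpha\qquad\text{for every regime } r, \tag{1}
$$

where $R_t$ is the state of the economy. The difficulty is that $R_t$ is never revealed. When regimes overlap and last for a bounded expected time, a constant fraction of dates is misclassified even with unlimited data and the true model.

Oancea (2026) addresses (1) by weighting past forecast errors according to the similarity of their regime posteriors. His Proposition 3 bounds the coverage loss in regime $r$ by a multiple of $(\delta^g+\kappa)/p_r$. Here $\delta^g$ is the error of the estimated posteriors, $\kappa$ measures overlap, and $p_r$ is the frequency of the regime. As he notes, the overlap term remains when the posteriors are exact. This leaves open whether overlap obstructs (1) itself or only methods that try to recognize the current regime.

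This paper shows that (1) can be enforced without recognizing, counting or estimating the regimes. The procedure, which we call *mirror calibration*, is described in Section 3. Section 4 proves a finite-sample guarantee that is uniform over the number of regimes and their distributions, together with a matching lower bound. It also shows that such uniformity is impossible without time reversibility, and gives a universal procedure for the irreversible case. Section 5 discusses the scope of the results.

## 2. Related work

We group earlier methods by what their coverage statement conditions on, and then describe the sources of the tools used here.

### 2.1 Conditioning on observed information

Coverage within observed groups follows from Mondrian conformal prediction (Vovk et al., 2005) and its extensions to overlapping groups (Bastani et al., 2022; Gibbs et al., 2023). Adaptive conformal inference controls the long-run average of the miscoverage indicators (Gibbs and Candès, 2021). Liang et al. (2026) control coverage conditional on the observed history, and Han and Lin (2026) match calibration points on a state built from observed data.

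Conditioning on the history does not give (1). Take two Gaussian regimes with a common mean, different variances and positive transition probabilities. The central interval of the true predictive law has independent miscoverage indicators with mean $\alpha$, so it meets the criterion of Christoffersen (1998). It nevertheless undercovers the high-variance regime at every date.

### 2.2 Latent regimes

Sun and Yu (2025) run an adaptive conformal procedure for each predicted state. Lu et al. (2026) combine a switching model with aggregated adaptive conformal inference. Both target marginal coverage. Nettasinghe et al. (2023) construct prediction sets for the hidden states themselves. The closest statement to (1) that we know is the bound of Oancea (2026) quoted above.

One could instead estimate the model. Finite hidden Markov models with an invertible transition matrix and distinct regime laws are identified (Alexandrovich et al., 2016). Estimation degenerates as the laws approach each other, and with two regimes the bounds of Abraham et al. (2023) become uninformative at distance $n^{-1/4}$. The same scale appears in our lower bound. Our upper bound shows that, for coverage, additional regimes cause no further loss.

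### 2.3 Replicates, reflection and proxies

The second moment of a conditional mean is the expected product of two conditionally independent replicates. Liu et al. (1994) use this fact for Gibbs samplers, and Lee et al. (2023) use it to control conditional miscoverage from repeated measurements. A single time series has no repeated measurements, and successive errors of an adaptive rule are not replicates.

We obtain a substitute from reflection positivity, a property of reversible Markov processes known from quantum field theory (Osterwalder and Schrader, 1973; Klein, 1978). The identity in Proposition 1 is an instance of it. Theorem 4 uses future observations as proxies for the state. This idea appears in filter observability (van Handel, 2009), spectral learning (Hsu et al., 2012) and proximal causal inference (Miao et al., 2018). The proof of Theorem 2 uses Assouad's hypercube method.

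## 3. Mirror calibration

Observations $Z_t=(X_t,Y_t)$ take values in $\mathbb R^{d_X}\times[0,1]$. One may think of $Y_t$ as the error of a fixed point forecaster, mapped to $[0,1]$ by an increasing transformation. Length is measured on this scale. Intervals may be open, closed, half-open or empty, and $\alpha\in(0,1)$ is fixed.

**Assumption 1 (Hidden regimes).** The sequence $(R_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space, with kernel $Q$ and marginal law $p$. Given this sequence, the $Z_t$ are independent and $Z_t\sim P_{R_t}$.

The regime space, $Q$ and the laws $P_r$ are unknown. A change of regime may shift both the covariates and the conditional response. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, and $L^2_0(p)$ for its centered functions.

A *rule* with memory $m\le\infty$ issues an interval

$$
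C_t=C(X_t;Z_{t-1},\dots,Z_{t-m};U_t),
$$

where $U_t$ is independent randomization. Lagged errors enter through the memory. A weighted conformal quantile on a rolling buffer is a rule, and so is a multi-step forecast that ignores the latest observations. The coverage error, coverage gap and length of a rule are

$$
g_C(r)=\mathbb P\{Y_t\notin C_t\mid R_t=r\}-\alpha,\qquad G(C)=\|g_C\|,\qquad L(C)=\mathbb E|C_t|.
$$

Thus $G(C)=0$ is (1) for $p$-almost every regime. For every set $A$ of regimes with $p(A)>0$,

$$
\big|\mathbb P\{Y_t\in C_t\mid R_t\in A\}-(1-\alpha)\big|\le G(C)/\sqrt{p(A)}.
$$

The *coin rule* issues $[0,1]$ with probability $1-\alpha$ and the empty set otherwise. It has $G=0$, so a coverage guarantee is meaningful only together with a length guarantee. The oracle length $L^*$ is the infimum of $L(C)$ over all rules with $G(C)=0$. These rules may have infinite memory and may depend on the true model.

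The method evaluates each rule in both directions of time. Define the forecast error and the *mirror error* by

$$
\begin{aligned}
e^C_t&=\mathbb P_U\{Y_t\notin C(X_t;Z_{t-1},\dots,Z_{t-m};U)\}-\alpha,\\
\bar e^C_t&=\mathbb P_U\{Y_t\notin C(X_t;Z_{t+1},\dots,Z_{t+m};U)\}-\alpha .
\end{aligned}
$$

The errors $e^C_t$ and $\bar e^C_{t+1}$ concern adjacent dates but use disjoint data. They are linked only through the hidden regime.

Fix a dictionary of rules $C^1,\dots,C^N$ with memory $m$, containing the constant rules $\varnothing$ and $[0,1]$. A probability vector $w$ denotes the rule that follows $C^j$ with probability $w_j$. The inputs are observations $Z_1,\dots,Z_n$, a tolerance $\tau\ge0$ and a margin $\varepsilon>0$. Put $n'=n-2m-1$ and assume $n'\ge1$.

> **Algorithm: mirror calibration**
>
> 1. Over the dates $t=m+1,\dots,n-m-1$, compute the average length $\widehat L_j$ of each rule, also averaged over its randomization, and
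> $$\widehat B_{jk}=\frac1{2n'}\sum_t\big(e^{j}_t\,\bar e^{k}_{t+1}+e^{k}_t\,\bar e^{j}_{t+1}\big).$$
> 2. Let $\widetilde B$ be a positive semidefinite matrix nearest to $\widehat B$ in the entrywise maximum norm.
> 3. Let $\widehat w$ minimize $w^\top\widehat L$ over probability vectors with $w^\top\widetilde Bw\le\tau^2+2\varepsilon$. If there is none, use the coin rule.
> 4. At each date after $n$, draw $j\sim\widehat w$ and issue $C^j_t$.

Steps 2 and 3 are convex programs of size polynomial in $N$. Mirror errors are computed inside the calibration block, so every issued interval uses only information available at its forecast origin.

## 4. Theoretical properties

This section first relates the coverage gap to the mirror statistic. It then gives the upper and lower bounds for reversible regimes, followed by two results for irreversible regimes. Assumption 1 is in force unless stated otherwise. All proofs are in Appendix A.

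**Assumption 2 (Reversibility, persistence and mixing).** The chain is reversible, and the spectrum of $Q$ on $L^2_0(p)$ lies in $[\lambda,1-\gamma]$ for some $\lambda,\gamma\in(0,1)$.

Every stationary two-regime chain is reversible, as is every stationary chain that moves only between neighboring levels on a line. If a reversible chain has holding probabilities $Q(r,\{r\})\ge a>1/2$, its spectrum is bounded below by $2a-1$. The three-regime switching scenario of Oancea (2026) satisfies both assumptions with $\lambda=0.88$. Its two cycle products, $0.02\cdot0.03\cdot0.02$ and $0.01\cdot0.04\cdot0.03$, are equal, which is Kolmogorov's criterion for reversibility.

**Proposition 1 (The coverage gap is observable).** *If the chain is reversible, then for all rules $C,C'$ and all $k\ge1$,*

$$
\mathbb E\big[e^C_t\,\bar e^{C'}_{t+k}\big]=\langle g_C,Q^kg_{C'}\rangle. \tag{2}
$$

*Under Assumption 2 it follows that*

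$$
\lambda\,G(C)^2\le\mathbb E\big[e^C_t\,\bar e^C_{t+1}\big]\le G(C)^2,
\qquad
G(C)^2=\lim_{k\to\infty}\sum_{j=1}^k(-1)^{j-1}\binom kj\mathbb E\big[e^C_t\,\bar e^C_{t+j}\big]. \tag{3}
$$

The law of the observations therefore determines the coverage gap. This is so even when several regimes share one law and the hidden chain cannot be recovered.

**Theorem 1 (Finite-sample coverage gap and oracle length).** *Suppose Assumption 2 holds. For $\delta\in(0,1)$ put*

$$
\ell=2m+2+\lceil1/\gamma\rceil,\qquad \varepsilon(T)=\sqrt{\frac{6\ell\log(4N^2/\delta)}{T}},
$$

*and run mirror calibration with $\varepsilon=\varepsilon(n')$.*

*(a) With probability at least $1-\delta$,*

$$
G(\widehat w)^2\le\frac{\tau^2+4\varepsilon}{\lambda}
\qquad\text{and}\qquad
L(\widehat w)\le\min_{w:\,G(w)\le\tau}L(w)+2\varepsilon. \tag{4}
$$

*The first bound also holds for $\mathbb E\,G(\widehat w)^2$.*

*(b) For every measurable set $A$ of regimes and every $T\ge1$, with probability at least $1-\delta$ the issued intervals satisfy*

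$$
\Big|\frac1T\sum_{t=n+1}^{n+T}\big(\mathbf 1\{Y_t\notin C_t\}-\alpha\big)\mathbf 1\{R_t\in A\}\Big|\le\sqrt{p(A)}\,G(\widehat w)+2\varepsilon(T).
$$

**Remark 1.** With $\tau=0$ the gap is of order $\{\ell\log N/(\lambda^2n')\}^{1/4}$. The bound does not involve the number of regimes, their smallest probability, their overlap or the smoothness of their laws. There may be a continuum of regimes.

A suitable dictionary lets the procedure compete with all rules. A working model is then needed for the length guarantee only.

**Corollary 1 (Competing with the full oracle).** *Fix $K$, $q\in(0,1/K]$, and a family $\mathcal P$ of laws that can be covered by $(A_0/\eta)^D$ total-variation balls of radius $\eta$ for every $\eta\in(0,1)$. Let $\mathcal M$ consist of the $K$-regime models with all transition probabilities at least $q$ and all $P_r\in\mathcal P$. Put $\rho_n=\sqrt{K(K+D)/n}\,\log n$. There is a dictionary, depending only on $n$, $\alpha$ and $\mathcal M$, such that mirror calibration with $\tau^2=6/n$ and $\delta=1/n$ satisfies, with probability at least $1-1/n$:*

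- *$G(\widehat w)=O(\rho_n^{1/2})$ under every model satisfying Assumption 2;*
- *$L(\widehat w)\le L^*+O(\rho_n)$ if the model also belongs to $\mathcal M$.*

*The constants depend only on $\lambda$, $\gamma$, $q$ and $A_0$.*

This covers Gaussian regimes with parameters in a compact set and nonsingular covariances, with no separation between them.

For the lower bounds, a *procedure of size $n$* is any rule with memory $n$ that may also be fitted on an independent stretch of $n$ observations. Its coverage error and length are averaged over that stretch. It need not use the dictionary.

**Theorem 2 (The rate is optimal).** *For $\alpha,\gamma\in(0,1)$ there is $c_0>0$ with the following property. For all integers $n,d\ge1$ and all $\lambda\in[0,1-\gamma]$ there are $2^d$ two-regime models with second eigenvalue $\lambda$, a dictionary of $2^d$ memoryless rules, and a number $L_0$ such that:*

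*(a) in each model, some rule in the dictionary has $G=0$ and $L=L_0$;*

*(b) every procedure of size $n$ with $L\le L_0+c_0$ in all these models has, in at least one of them,*

$$
G\ge c_0\min\Big\{1,\Big(\frac{d}{\lambda^2n}\Big)^{1/4}\Big\}.
$$

*The minimum is read as $1$ when $\lambda=0$.*

**Remark 2.** Apply Theorem 1 with $\tau=0$ and $\delta=c_0/2$. Once $\log N/n$ is small, the expected excess length is at most $c_0$, and by Jensen's inequality the gap of the procedure is at most $2\sqrt{\varepsilon/\lambda}$. For fixed $\alpha$, $\gamma$ and $m$, the two theorems therefore match in $n$, $\log N$ and $\lambda$. The lower bound applies even to procedures that accept a constant excess length.

The next result shows that Theorem 1 has no analogue for irreversible chains. Suppose there are no covariates, and let

$$
L_{\rm stat}=\min\Big\{\int_0^1\phi(y)\,dy:\ 0\le\phi\le1,\ \int\phi\,dP_r=1-\alpha\ \text{ for all }r\Big\}.
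$$

Reading $\phi(y)$ as the probability of including $y$, this is the least length at which (1) can be met while ignoring the past.

**Theorem 3 (Uniform validity without reversibility prevents adaptation).** *Fix a $K$-regime model $M$ without covariates, with all transition probabilities positive and $Q(r,r)>a>1/2$ for all $r$. There is $\gamma>0$ for which the following holds. Let $\mathcal C$ be the class of models with $K^2$ regimes, distinct regime laws, holding probabilities at least $a$, and transition operator of norm at most $1-\gamma$ on centered functions. If procedures $C^n$ of size $n$ satisfy $\sup_{\mathcal C}G(C^n)\to0$, then under $M$*

$$
\liminf_{n\to\infty}L(C^n)\ge L_{\rm stat}.
$$

**Remark 3.** The loss can be an arbitrarily large factor. Let $\alpha<1/2$, and let the $K$ regimes be uniform on $K$ equal disjoint cells of $[0,1]$. Let each regime persist with probability $1-\alpha$ and otherwise move uniformly to another. Issuing the cell of the last observation has $G=0$ and length $1/K$, whereas $L_{\rm stat}=1-\alpha$.

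Theorem 3 concerns uniformity over models. For each fixed model, (1) remains attainable.

**Theorem 4 (A universal procedure).** *There is a randomized online procedure, whose only parameter is $\alpha$, with the following properties.*

*(a) For every deterministic data sequence, $T^{-1}\sum_{t\le T}\mathbf 1\{Y_t\notin C_t\}\to\alpha$ almost surely.*

*(b) Suppose that Assumption 1 holds, that $r\mapsto P_r$ is injective, and that $\inf_rQ(r,\{r\})>1/2$. Then for every bounded measurable $f$,*

$$
\frac1T\sum_{t\le T}\big(\mathbf 1\{Y_t\notin C_t\}-\alpha\big)f(R_t)\to0\quad\text{almost surely}.
$$

*(c) If in addition the chain is finite and irreducible, then $\limsup_TT^{-1}\sum_{t\le T}|C_t|\le L^*$ almost surely. Every procedure satisfying the conclusion of (b) in that model has $\liminf_TT^{-1}\sum_{t\le T}\mathbb E|C_t|\ge L^*$.*

**Remark 4.** The threshold $1/2$ is sharp. The models of Theorem 2 with $\lambda=0$ have distinct regime laws and holding probability $1/2$, and they do not depend on $n$. Suppose a procedure satisfied (b) and (c) in all of them. Its uniform mixture over the first $T$ dates would be a rule with $G\to0$ and $\limsup L\le L_0$, contradicting Theorem 2.

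Finally, the mirror statistic can audit a given rule along the realized regime path, with no mixing condition.

**Proposition 2 (Ex post audit).** *Suppose the chain is reversible with holding probabilities at least $a>1/2$. For every rule $C$ with finite memory $m$, with probability at least $1-\delta$,*

$$
\frac{2a-1}{n}\sum_{t=1}^n\frac{g_C(R_t)^2+g_C(R_{t+1})^2}{2}\le\frac1n\sum_{t=1}^ne^C_t\,\bar e^C_{t+1}+\sqrt{\frac{8(m+1)\log(4/\delta)}{n}}.
$$

## 5. Discussion

### 5.1 What limits regime-conditional coverage

Overlap affects how short a valid interval can be, since it enters $L^*$. It does not prevent validity. The obstacles identified here lie in the regime dynamics. If regimes do not persist, the future carries no information about the present regime, and the gap cannot vanish at oracle length. If they persist but may be irreversible, a hidden state can record part of the past without leaving a trace in later observations. The proof of Theorem 3 constructs such a state.

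For a forecasting unit, the simplest use of these results is Proposition 2. An existing rule is run backward over the archive, and its mirror errors are multiplied by the adjacent forecast errors. A small average certifies small mean squared coverage error over the regimes that occurred.

### 5.2 Limitations

Coverage is treated two-sidedly, so the oracle must also avoid overcoverage. Competing with an oracle that only needs coverage of at least $1-\alpha$ is not addressed. The gap is a root mean square and gives weaker control over rare regimes. Assumption 1 excludes serial dependence of the errors within a regime. The procedures are randomized, and Theorem 1 needs a lower bound on $\gamma$. We do not claim that the dependence on $m$ or $\gamma$ is optimal. The dictionary in Corollary 1 is large, so that result is statistical and not computational. No empirical evaluation is reported.

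## 6. Conclusion

Coverage conditional on an unobserved regime does not require the regimes to be separated or learned. Under reversibility, the coverage gap is determined by correlations between forecast errors and mirror errors, and it can be reduced at the optimal rate $(\log N/n)^{1/4}$ while retaining oracle length. Without reversibility the same goal is attainable for each persistent finite model with distinct regime laws, but not uniformly over models.

## Appendix A. Proofs

We begin with a concentration bound and then prove the results in the order stated. We use Theorem 1 of Fan et al. (2021). It states that if a stationary Markov chain $(V_i)$ has a transition operator of norm at most $\rho<1$ on centered square-integrable functions, and $|f|\le1$, then

$$
\mathbb E\exp\Big(s\sum_{i=1}^k\{f(V_i)-\mathbb Ef(V_i)\}\Big)\le\exp\Big(\frac{1+\rho}{1-\rho}\,\frac{ks^2}{2}\Big)\qquad\text{for all real }s.
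$$

**Lemma 1.** *Suppose $Q$ has norm at most $1-\gamma$ on $L^2_0(p)$. Let $V_t=(R_u,Z_u)_{t\le u<t+b}$, let $|f|\le1$, and let $\ell\ge b+\lceil1/\gamma\rceil$ be an integer. Then $S=\sum_{t=1}^T\{f(V_t)-\mathbb Ef(V_t)\}$ satisfies*

$$
\mathbb Ee^{sS}\le e^{3\ell Ts^2/2},\qquad \mathbb P\{|S|>Tx\}\le2e^{-Tx^2/(6\ell)}.
$$

*Proof.* The sequence $V_t,V_{t+\ell},\dots$ is a stationary Markov chain. For centered $h$, put $\bar h(r)=\mathbb E[h(V_t)\mid R_t=r]$. Then $\mathbb E[h(V_{t+\ell})\mid V_t]=Q^{\ell-b+1}\bar h(R_{t+b-1})$. The operator norm of this chain is therefore at most $(1-\gamma)^{\ell-b+1}\le1/2$.

Split $S$ into residue classes modulo $\ell$, with sums $S_i$ of $T_i$ terms. Hölder's inequality and the cited theorem give

$$
\mathbb Ee^{sS}\le\prod_i(\mathbb Ee^{s\ell S_i})^{1/\ell}\le\prod_ie^{3\ell T_is^2/2}.
$$

The tail bound follows by Chernoff's method. ∎

A finite irreducible chain with positive holding probabilities satisfies the hypothesis for some $\gamma>0$. Indeed $Q^*Q$ is then an irreducible, self-adjoint, positive semidefinite Markov operator.

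### Proof of Proposition 1

The variable $e^C_t$ is a function of $(Z_u)_{u\le t}$, and $\bar e^{C'}_{t+k}$ is a function of $(Z_u)_{u\ge t+k}$. By the Markov property they are independent given $(R_t,R_{t+k})$. Their conditional means are $g_C(R_t)$ and $\mathbb E[\bar e^{C'}_{t+k}\mid R_{t+k}]$.

By reversibility, reflecting time about $t+k$ preserves the law of $(R_u,Z_u)_u$. It fixes $R_{t+k}$ and turns $\bar e^{C'}_{t+k}$ into $e^{C'}_{t+k}$. The second conditional mean is thus $g_{C'}(R_{t+k})$, which proves (2).

Under Assumption 2, $\lambda I\preceq Q\preceq I$ on $L^2(p)$, which gives the inequalities in (3). The binomial sum equals $\langle g_C,\{I-(I-Q)^k\}g_C\rangle$, and $\|(I-Q)^k\|\le(1-\lambda)^k\to0$. ∎

### Proof of Theorem 1

Let $B_{jk}=\langle g_j,Qg_k\rangle$. By Proposition 1, $B=\mathbb E\widehat B$ is positive semidefinite and

$$
\lambda G(w)^2\le w^\top Bw\le G(w)^2 .
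$$

Put $\eta=\|\widehat B-B\|_{\max}$. Since $B$ is a candidate in step 2, $\|\widetilde B-B\|_{\max}\le2\eta$. Hence $|w^\top(\widetilde B-B)w|\le2\eta$ for every probability vector $w$. The coin rule has $G=0$, so in all cases

$$
\lambda G(\widehat w)^2\le\tau^2+2\varepsilon+2\eta. \tag{5}
$$

Apply Lemma 1 with $b=2m+2$ to the at most $2N^2$ entries of $\widehat B$ and $\widehat L$. With probability at least $1-\delta$, all of them are within $\varepsilon$ of their means. On this event (5) gives the first bound in (4). Moreover, every $w$ with $G(w)\le\tau$ is feasible in step 3, so

$$
L(\widehat w)\le\widehat w^\top\widehat L+\varepsilon\le w^\top\widehat L+\varepsilon\le L(w)+2\varepsilon .
$$

The moment bound in Lemma 1 and the sub-Gaussian maximal inequality give $\mathbb E\eta\le\{6\ell\log(2N^2)/n'\}^{1/2}\le\varepsilon$. Taking expectations in (5) completes (a).

For (b), apply Lemma 1 to the $N$ averages of $e^j_t\mathbf 1\{R_t\in A\}$ over the test dates. With probability at least $1-\delta/2$, each is within $\varepsilon(T)$ of $\langle g_j,\mathbf 1_A\rangle$. The same then holds for every mixture, including $\widehat w$. Given all regimes and observations, the intervals are drawn independently. By Hoeffding's inequality, these draws change the average by at most $\varepsilon(T)$ with probability at least $1-\delta/2$. Finally, $|\langle g_{\widehat w},\mathbf 1_A\rangle|\le\sqrt{p(A)}\,G(\widehat w)$. ∎

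### Proof of Corollary 1

Put $m=\lceil q^{-1}\log n\rceil$, and write

$$
G_1(C)=\sum_r\big|\mathbb E[(\mathbf 1\{Y_0\notin C_0\}-\alpha)\mathbf 1\{R_0=r\}]\big|.
$$

Then $G^2\le G_1$. Changing the law of $(R_0,Z_0,C_0)$ by $\eta$ in total variation changes $G_1$ by at most $2\eta$ and $L$ by at most $\eta$.

*Finite memory suffices.* Fix a model in $\mathcal M$. We use the standard filter-forgetting argument (Cappé et al., 2005, Section 4.3). Given $Z_{-m},\dots,Z_{-1}$, the regimes $R_{-m-1},\dots,R_0$ form an inhomogeneous Markov chain. For some nonnegative weights $b$, each of its kernels has the form

$$
\frac{Q(r,s)b(s)}{\sum_{s'}Q(r,s')b(s')}\ \ge\ q\,\frac{b(s)}{\sum_{s'}b(s')} .
$$

Conditioning also on earlier observations changes only its initial law. The laws of $R_0$ given the whole past and given the last $m$ observations thus differ by at most $(1-q)^m\le1/n$ in total variation.

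Let $C$ be any rule with $G(C)=0$. Let $C'$ simulate the remote past from its conditional law given the last $m$ observations and then apply $C$. This changes the law of $(R_0,Z_0,C_0)$ by at most $1/n$. So $C'$ has memory $m$, $G_1(C')\le2/n$ and $L(C')\le L(C)+1/n$.

*The dictionary.* Approximate $p$, each row of $Q$ and each $P_r$ to accuracy $1/\{2(m+1)n\}$ from fixed finite nets. This gives a finite set of laws for $(R_u,Z_u)_{-m\le u\le0}$ that approximates every model in $\mathcal M$ within $1/n$. Its log-cardinality is $O(K(K+D)\log n)$.

For each law $\mu$ in this set, consider the memory-$m$ rules with $G_1\le4/n$ under $\mu$. Put in the dictionary one whose length under $\mu$ is within $1/n$ of their infimum.

If $\mu$ approximates the true model, then $C'$ is among these rules and has length at most $L(C)+2/n$ under $\mu$. The chosen rule therefore has $G^2\le6/n$ and $L\le L(C)+4/n$ under the true model. Take the infimum over $C$ and apply Theorem 1, in which $\varepsilon=O(\rho_n)$. The bound on $G(\widehat w)$ holds for any dictionary, so it does not require membership in $\mathcal M$. ∎

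### Proof of Theorem 2

*Construction.* Put $\beta=\gamma\min(\alpha,1-\alpha)/8$, so that $\beta\le\gamma/16$. Split $[0,1]$ into consecutive intervals $H,F,W$ of lengths

$$
\frac{1-\alpha-\beta}{2\omega},\qquad\frac{2\beta}{\omega},\qquad\frac{2(\alpha-\beta)}{\omega},
$$

where $\omega\in[1/2,2]$ makes the lengths sum to one. Under a reference law $P_0$, let $Y$ be uniform within each interval, with masses $1-\alpha-\beta$, $2\beta$ and $\alpha-\beta$. Let $X=(i,s)$ be independent of $Y$ and uniform on $\{1,\dots,d\}\times\{\pm1\}$.

For $\sigma\in\{\pm1\}^d$ define

$$
u_\sigma(x,y)=\mathbf 1\{y\in F,\ s=\sigma_i\}-\frac{\beta}{1-\alpha-\beta}\mathbf 1\{y\in H\}.
$$

Then $|u_\sigma|\le1$, $\int u_\sigma\,dP_0=0$ and $\int|u_\sigma|\,dP_0=2\beta$. Model $\sigma$ has regimes $r=\pm1$, holding probability $(1+\lambda)/2$, and laws $dP_r=(1+r\theta u_\sigma)\,dP_0$. Each $Z_t$ has marginal law $P_0$. We take

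$$
\theta=\theta_0\min\{1,(d/(\lambda^2n))^{1/4}\},\qquad c_0=\beta\theta_0/8,
$$

where $\theta_0>0$ depends only on $\alpha,\gamma$ and is small enough that

$$
\theta_0\le\gamma/2,\qquad 18\theta_0^4\le\gamma^2/8,\qquad \rho:=6c_0+6\theta_0^2/\gamma<\beta\gamma/24 .
$$

The dictionary rule $C^\sigma$ issues $H\cup F$ if $s=\sigma_i$ and $H$ otherwise. The set it misses has $P_0$-mass $\alpha$, and $u_\sigma$ vanishes there. It therefore has $G=0$ in model $\sigma$. Its length is $L_0=1-\{\beta+2(\alpha-\beta)\}/\omega$. This proves (a).

*The signs $\sigma_i$ cannot be learned.* Within a stretch of data, let $\mu_t$ be the conditional mean of $R_t$ given the earlier observations. The predictive density of $Z_t$ relative to $P_0$ is $1+\theta\mu_tu_\sigma$. The filter starts at zero and satisfies

$$
\mu_{t+1}=\Psi(\mu_t,u_\sigma(Z_t)),\qquad \Psi(\mu,u)=\lambda\,\frac{\mu+\theta u}{1+\theta\mu u}.
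$$

Since $|\Psi(\mu,u)|\le\lambda(|\mu|+\theta|u|)$ and $\lambda\le1-\gamma$,

$$
|\mu_t|\le\lambda\theta/\gamma,\qquad \mathbb E|\mu_t|\le2\beta\theta/\gamma. \tag{6}
$$

On the box $|\mu|\le\theta/\gamma$, $|u|\le1$, we have $|\theta\mu u|\le\gamma/4$. Differentiation there gives

$$
|\partial_\mu\Psi|\le\frac{1-\gamma}{(1-\gamma/4)^2}\le1-\frac\gamma2,\qquad|\partial_u\Psi|\le2\lambda\theta .
$$

Let $\sigma'$ differ from $\sigma$ in one coordinate, and let $\mu'_t$ be its filter on the same data. Put $\Delta^2=\int(u_\sigma-u_{\sigma'})^2dP_0=2\beta/d$. The derivative bounds and Minkowski's inequality yield

$$
\{\mathbb E_\sigma(\mu_t-\mu'_t)^2\}^{1/2}\le4\lambda\theta\Delta/\gamma .
$$

The predictive densities are at least $1/2$. Bounding Kullback–Leibler divergence by chi-square divergence, the expected divergence per observation is at most

$$
2\theta^2\,\mathbb E_\sigma\!\int(\mu_tu_\sigma-\mu'_tu_{\sigma'})^2dP_0
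\le4\theta^2\,\mathbb E_\sigma\big[\mu_t^2\Delta^2+(\mu_t-\mu'_t)^2\big]
\le\frac{68\lambda^2\theta^4\Delta^2}{\gamma^2}\le\frac{9\lambda^2\theta^4}{\gamma^2d}.
$$

Let $\mathcal D$ be the $2n$ observations available to the procedure. By the chain rule, the divergence between their laws under $\sigma$ and $\sigma'$ is at most $18\theta_0^4/\gamma^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

*A short interval must resemble the oracle interval.* Suppose, for a contradiction, that a procedure has $L\le L_0+c_0$ and $G\le\beta\theta/8$ in every model. Then also $G\le c_0$. Let the target date be $0$, put $\mu=\mathbb E_\sigma[R_0\mid\mathcal D]$, and let $\phi(\mathcal D,x,y)$ be the probability that the issued interval misses $y$. Define

$$
\xi=\int_{y\in H}\phi\,dP_0,\qquad\nu=\int_{y\in F}\phi\,dP_0,\qquad\zeta=\int_{y\in W}(1-\phi)\,dP_0,
$$

$$
\Phi=\int\phi\,dP_0-\alpha=\xi+\nu-\beta-\zeta .
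$$

For $e=\mathbf 1\{Y_0\notin C_0\}-\alpha$ we have

$$
\mathbb E_\sigma[e\mid\mathcal D,R_0]=\Phi+R_0\theta\int\phi u_\sigma\,dP_0. \tag{7}
$$

Taking expectations and using (6) gives $|\mathbb E_\sigma\Phi|\le c_0+\theta^2/\gamma\le\rho$.

If $X_0$ were drawn from $P_0$, the expected length given $\mathcal D$ would be

$$
1-\frac{\xi/2+\nu+2(\alpha-\beta-\zeta)}{\omega}=L_0+\frac{\xi/2+\zeta-\Phi}{\omega}.
$$

The true predictive density differs from one by at most $\theta^2/\gamma$. The length bound therefore implies $\mathbb E_\sigma(\xi/2+\zeta)\le2(c_0+\theta^2/\gamma)+\mathbb E_\sigma\Phi\le\rho/2$. Consequently

$$
\mathbb E_\sigma(\xi+\zeta)\le\rho,\qquad\mathbb E_\sigma\nu\ge\beta-2\rho. \tag{8}
$$

*The two regimes are covered unequally.* By (7),

$$
G\ge\mathbb E_\sigma[R_0e]=\mathbb E_\sigma[\mu\Phi]+\theta\,\mathbb E_\sigma\!\int\phi u_\sigma\,dP_0 .
$$

Since $0\le\nu\le2\beta$, we have $|\Phi|\le\beta+\xi+\zeta$. By (6) and (8), the first term is at most $\theta(\beta/8+\rho/\gamma)$ in absolute value.

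For the second term, let $\psi_i(\mathcal D)$ be the $P_0$-integral of $s\phi$ over the event that $y\in F$ and the first covariate equals $i$. Then $|\psi_i|\le\beta/d$. Writing $\mathbf 1\{s=\sigma_i\}=(1+s\sigma_i)/2$ gives

$$
\int\phi u_\sigma\,dP_0\ge-\xi+\frac\nu2+\frac12\sum_i\sigma_i\psi_i .
$$

Average over $\sigma$, pairing vectors that differ in coordinate $i$. By the total variation bound, the average of $\sigma_i\mathbb E_\sigma\psi_i$ is at least $-\beta/(4d)$. Together with (8), this shows that the average of $G$ over the models is at least

$$
\theta\Big(\frac\beta2-2\rho-\frac\beta8\Big)-\theta\Big(\frac\beta8+\frac\rho\gamma\Big)\ge\theta\Big(\frac\beta4-\frac{3\rho}\gamma\Big)>\frac{\beta\theta}8 .
$$

This contradiction proves (b). ∎

### Proof of Theorem 3

Choose $\eta_0\in(0,1)$ with $(1-\eta_0)\min_rQ(r,r)\ge a$. For $\eta\in[\eta_0/2,\eta_0]$, add to $M$ a hidden record $S_t$. Independently at each date, set $S_t=R_{t-1}$ with probability $\eta$ and $S_t=S_{t-1}$ otherwise.

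The pair $(R_t,S_t)$ is a Markov chain on $K^2$ states with holding probabilities at least $a$. It is irreducible, because every state can be reached in two steps. Its norm on centered functions is less than one and continuous in $\eta$, so it is at most $1-\gamma$ for a common $\gamma>0$. In stationarity $S_0=R_{-J}$, where $J$ is independent of the regimes and observations and $\mathbb P\{J=k\}=\eta(1-\eta)^{k-1}$.

Give state $(r,s)$ the law $P_r$, so that the observations have the same law as under $M$. Perturbing these $K^2$ laws by at most $n^{-2}$ in total variation makes them distinct and gives a member of $\mathcal C$. The perturbation changes the joint law of the hidden states and the $2n+1$ relevant observations by $o(1)$. Hence $G(C^n)\to0$ in the unperturbed model too.

Fix $r,s$, let $e=\mathbf 1\{Y_0\notin C^n_0\}-\alpha$, and put

$$
b_{n,k}=\mathbb E_M\big[e\,\mathbf 1\{R_0=r,\ R_{-k}=s\}\big].
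$$

These numbers lie in $[-1,1]$ and do not depend on $\eta$. Validity in state $(r,s)$ gives

$$
\sum_{k\ge1}(1-\eta)^{k-1}b_{n,k}\to0\qquad\text{for every }\eta\in[\eta_0/2,\eta_0].
$$

Take any subsequence along which $b_{n,k}\to b_k$ for all $k$. The series $\sum_kb_kz^{k-1}$ is analytic in the unit disk and vanishes on an interval, so every $b_k$ is zero. It follows that $b_{n,1}\to0$.

Given $R_{-1}$, the pair $(R_0,Y_0)$ is independent of $C^n_0$. Therefore

$$
b_{n,1}=p_s\,Q(r,s)\,\big\{1-\alpha-\mathbb E_M[P_r(C^n_0)\mid R_{-1}=s]\big\}.
$$

Divide by $Q(r,s)$ and sum over $s$. With $\phi_n(y)=\mathbb P_M\{y\in C^n_0\}$, this gives $\int\phi_n\,dP_r\to1-\alpha$ for every $r$. Also $L(C^n)=\int\phi_n\,dy$.

Along a subsequence attaining $\liminf L(C^n)$, take a weak-* limit of $\phi_n$ in $L^\infty(dy+\sum_rP_r)$. It is feasible in the definition of $L_{\rm stat}$, and its length is $\liminf L(C^n)$. ∎

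### Proof of Theorem 4

*The procedure.* Fix a countable algebra $\mathcal A$ generating the Borel sets of the observation space. A *probe* is a variable $h_t=\prod_{l=1}^k\mathbf 1\{Z_{t+l}\in A_l\}$ with $k\ge0$ and $A_l\in\mathcal A$. The constant $1$ is a probe.

An *elementary rule* is a deterministic finite-memory rule that takes finitely many values, each an interval with rational endpoints, on sets from a fixed countable algebra generating the Borel sets of its inputs. Enumerate the probes and the elementary rules. Let $J_i$ be the largest $J\le i$ such that the first $J$ of each look at most $\log i$ dates ahead or back. Then $J_i\to\infty$.

Divide time into epochs, where epoch $i$ has $i$ dates. Write $E_t=\mathbf 1\{Y_t\notin C_t\}-\alpha$ for the realized error. In epoch $i$, proceed as follows.

1. Take averages over the dates of epoch $i-1$ that are at least $\log i$ from its ends. Among mixtures $w$ of the first $J_i$ rules, minimize average length subject to the average of $e^w_th_t$ being at most $i^{-1/4}$ in absolute value for each of the first $J_i$ probes.
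2. Issue intervals from the minimizer. If the problem is undefined or infeasible, use the coin rule throughout the epoch.
3. For each of these probes, monitor the sum of $E_th_t$ over the dates of epoch $i$ for which $h_t$ is already known. If a sum exceeds $4i^{3/4}$ in absolute value, use the coin rule for the rest of the epoch.

*(a)* Fix a data sequence and a probe. For large $i$, the dates of epoch $i$ before the switch contribute at most $4i^{3/4}+1+\log i$ to $|\sum E_th_t|$.

Draw the coins for the entire epoch in advance. By Hoeffding's inequality, the probability that some final segment of coin errors contributes more than $i^{3/4}$ is at most $2ie^{-2\sqrt i}$. This is summable, so the total for epoch $i$ is $O(i^{3/4})$ almost surely. An incomplete epoch has $O(\sqrt T)$ dates. Thus, for every probe,

$$
\frac1T\sum_{t\le T}E_th_t\to0\quad\text{almost surely}. \tag{9}
$$

The constant probe gives (a). By Fubini's theorem, (9) also holds for random data.

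*(b)* Put $\bar h(r)=\mathbb E[h_t\mid R_t=r]$, and let $\mathcal O$ be the closed linear span of these functions in $L^2(p)$. We first show that $\mathcal O=L^2(p)$.

Let $M_A$ denote multiplication by $r\mapsto P_r(A)$. Then $\bar h=QM_{A_1}\cdots QM_{A_k}1$. Hence $1\in\mathcal O$ and $QM_A\mathcal O\subset\mathcal O$ for $A\in\mathcal A$. In particular $Q\mathcal O\subset\mathcal O$.

Write $Q=aI+(1-a)Q'$ with $a\in(1/2,1)$ and $Q'$ a Markov kernel. It preserves $p$, so it is a contraction on $L^2(p)$. The series

$$
Q^{-1}=\frac1a\sum_{j\ge0}\Big(-\frac{1-a}{a}\Big)^jQ'^{\,j}
$$

converges in operator norm, and its partial sums are polynomials in $Q$. Thus $Q^{-1}\mathcal O\subset\mathcal O$, and so $M_A\mathcal O\subset\mathcal O$.

It follows that $\mathcal O$ contains the algebra generated by the functions $r\mapsto P_r(A)$, $A\in\mathcal A$. This countable family separates the points of a standard Borel space and therefore generates its Borel sets. The monotone class theorem gives $\mathcal O=L^2(p)$.

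Given $f$ and $\eta>0$, choose a finite linear combination $h$ of probes with $\|f-\bar h\|\le\eta$. Suppose it looks at most $k$ dates ahead, with $k\ge1$. The variable $E_t\{h_t-\bar h(R_t)\}$ has mean zero given all regimes, observations and randomization up to date $t$, and it is determined at date $t+k$. Its sum splits into $k$ martingales with bounded increments and is $o(T)$ almost surely. By (9),

$$
\limsup_T\Big|\frac1T\sum_{t\le T}E_tf(R_t)\Big|\le\lim_T\frac1T\sum_{t\le T}|f-\bar h|(R_t).
$$

By Birkhoff's theorem the limit on the right exists and has expectation at most $\eta$. Since $\eta$ is arbitrary, the left side is zero almost surely.

*(c)* Let $\mathcal V$ be the convex hull of the finite-dimensional vectors $(g_C,L(C))$ of elementary rules.

The vector of every rule lies in the closure $\overline{\mathcal V}$. For a deterministic rule, round closed endpoints outward and open endpoints strictly inward to a grid of mesh tending to zero. The indicators of the rounded intervals converge pointwise, so their vectors converge. Each rounded rule takes finitely many values, and hence agrees with an elementary rule outside an event of arbitrarily small probability. A randomized rule is an average of deterministic rules.

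Next, let $\mathcal V_0$ be the projection of $\mathcal V$ onto the $g$ coordinates. For an elementary rule $C$, the parts of $[0,1]$ to its left and right are elementary rules. When $C$ is empty, take them to be $[0,1]$ and $\varnothing$. The equal mixture of the three covers every point with probability $1/3$. Further mixing with $\varnothing$ or $[0,1]$ gives $g=0$ while keeping positive weight on $C$.

So $\mathcal V_0$ contains a negative multiple of each $g_C$. By convexity it contains a ball of some radius $s_0>0$ about zero in its linear span.

Suppose $(g_k,L_k)\in\mathcal V$ converges to $(0,L)$. If $g_k\ne0$, mix this point with a point of $\mathcal V$ whose first component is $-s_0g_k/\|g_k\|$, giving the latter weight $\|g_k\|/(s_0+\|g_k\|)$. The result has $g=0$, and its length tends to $L$. Therefore

$$
L^*=\min\{L:(0,L)\in\overline{\mathcal V}\}=\inf\{L:(0,L)\in\mathcal V\}. \tag{10}
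$$

If a procedure satisfies the conclusion of (b), its uniform mixture over the first $T$ dates is a rule, and bounded convergence gives $g\to0$. The first equality in (10) proves the lower bound in (c).

For the upper bound, fix a finite mixture $w^*$ of elementary rules with $G(w^*)=0$. Consider the sums of $e^j_th_t$ and of $|C^j_t|$, for the first $J_i$ rules and probes, over any run of consecutive dates inside epoch $i-1$ or epoch $i$. There are polynomially many such sums, and Lemma 1 applies with $\ell=O(\log i)$. By the Borel–Cantelli lemma, almost surely for all large $i$ each is within $i^{3/4}/2$ of its mean.

Draw intervals from the chosen mixture for all of epoch $i$, as if no switch occurred. Hoeffding's inequality, conditional on the data, gives the same bound $i^{3/4}/2$ for the error caused by these draws.

For such $i$, the averages in step 1 are within $i^{-1/4}$ of their means. Since $\mathbb E[e^{w^*}_th_t]=\langle g_{w^*},\bar h\rangle=0$, the mixture $w^*$ is feasible. The minimizer $w$ thus satisfies

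$$
|\langle g_w,\bar h\rangle|\le2i^{-1/4}\ \text{ for each monitored probe},\qquad L(w)\le L(w^*)+2i^{-1/4}.
$$

The monitored sums are at most $3i^{3/4}$ in absolute value, so no switch occurs. The total length issued in the epoch is at most $iL(w^*)+3i^{3/4}$. Hence $\limsup_TT^{-1}\sum_{t\le T}|C_t|\le L(w^*)$ almost surely. By (10) we may take a sequence of such mixtures with $L(w^*)\to L^*$. ∎

### Proof of Proposition 2

Drop the superscript $C$, and write $g_t=g_C(R_t)$ and $I_t=\mathbf 1\{R_{t+1}=R_t\}$. Checking the cases $I_t=0$ and $I_t=1$ shows that $g_tg_{t+1}\ge(g_t^2+g_{t+1}^2)(I_t-\tfrac12)$. Therefore

$$
\begin{aligned}
e_t\bar e_{t+1}\ \ge\ &(a-\tfrac12)(g_t^2+g_{t+1}^2)+e_t(\bar e_{t+1}-g_{t+1})+(e_t-g_t)g_{t+1}\\
&+g_t^2(I_t-a)+g_{t+1}^2(I_t-a).
\end{aligned}
$$

We bound the sum of each of the last four terms from below.

- The first has mean zero given $\mathcal F_t=\sigma(R_{\le t+1},Z_{\le t})$, by reversibility. It is $\mathcal F_{t+m+1}$-measurable.
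- The second has mean zero given $\mathcal G_t=\sigma(R_{\ge t},Z_{>t})$. It is $\mathcal G_{t-m-1}$-measurable.
- The third has nonnegative mean given $R_{\le t}$.
- The fourth has nonnegative mean given $R_{\ge t+1}$, by reversibility.

Each term has conditional range at most one. Along residue classes modulo $m+1$, each forms a submartingale difference sequence, in forward or in reverse time. Hoeffding's lemma and Hölder's inequality give $\mathbb Ee^{-sS}\le e^{(m+1)ns^2/8}$ for each of the four sums $S$ and all $s>0$.

With probability at least $1-\delta$, all four sums are therefore at least $-\{(m+1)n\log(4/\delta)/2\}^{1/2}$. Summing the displayed inequality over $t$ and dividing by $n$ proves the claim. ∎
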